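# Sublinearly many unate functions compute every Boolean function

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, how many unate functions are needed to compute a bent function. Klivans and Sherstov (2007) proved that a bent function of $n$ variables cannot be written as a function of $o(\sqrt n)$ halfspaces. Their proof applies to all unate functions, and their upper bounds are linear in $n$. Our main result is that *every* Boolean function is the XOR, and also the majority, of $O(n^{2/3}\log^7 n)$ unate functions. This is nearly optimal: every bent function requires $\Omega(n^{2/3})$ unate functions, whatever the combining function.

The upper bound rests on a probabilistic construction of $O(n^{2/3}\log^7 n)$ antichains, of varying orientations, that cover the hypercube. It follows that $O(n^{2/3}\log^7 n)$ unate functions can slice all edges of the hypercube, a task known to require $n^{1-o(1)}$ halfspaces. Finally, for $10\le t\le n$ we show that the number of unate functions needed to compute a bent function on all but an $e^{-t}$ fraction of the inputs is $\sqrt n+(nt)^{1/3}$, again up to logarithmic factors.

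**Keywords** Unate functions · Bent functions · Halfspaces · Slicing the hypercube · Antichains

## 1 Introduction

A Boolean function is *unate* if it becomes monotone when some of its variables are negated. Every halfspace is unate, and several lower bounds for halfspaces use no other property. One example is due to Klivans and Sherstov (2007, Theorem 5.5). While studying weak learnability, they asked how many halfspaces $h_1,\dots,h_k$ are needed before some combination $g(h_1,\dots,h_k)$ is *bent*, i.e., has all Fourier coefficients of absolute value $2^{-n/2}$. They proved that $k=\Omega(\sqrt n)$ by counting edges of the hypercube. A bent function slices half of the edges, whereas a halfspace slices an $O(1/\sqrt n)$ fraction (O'Neil 1971), as does any unate function. In the other direction, they noted that the XOR of $n$ halfspaces, or the majority of $2n$, can be bent.

Related results suggest a linear answer. If the $h_i$ are monotone, then $n$ of them are needed for parity, and the XOR of $n$ suffices for any function up to negation (Markov 1958; Blais et al. 2015). For halfspaces, the lower bound for slicing *all* edges has been raised from $\Omega(\sqrt n)$ to $\Omega(n^{0.51})$ by Yehuda and Yehudayoff (2021), to $\tilde\Omega(n^{2/3})$ by Klein (2022), to $\tilde\Omega(n^{13/19})$ by Sauermann and Xu (2025), and to $n^{1-o(1)}$ by Xie (2026). A bound of $\Omega(n/\log n)$, due to Wang and Zhang, is reported in arXiv:2612.37914. Likewise, a hyperplane with no zero coefficient meets the hypercube in an antichain of some orientation, and more than $n/2$ such hyperplanes are needed to cover the vertices (Ivanisvili et al. 2023).

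We show that for general unate functions and general antichains the answer is polynomially smaller. We know of no earlier $o(n)$ upper bound for exact computation, slicing, or covering in this setting.

### 1.1 Our results

Our main contribution is the following representation.

**Theorem 1.1** *Every function $f:\{-1,1\}^n\to\{-1,1\}$ is the* XOR *of $O(n^{2/3}\log^7 n)$ unate functions. It is also the majority of $O(n^{2/3}\log^7 n)$ unate functions.*

The exponent cannot be lowered for any bent function.

**Theorem 1.2** *Let $h_1,\dots,h_k$ be unate functions of $n$ variables, and let $g$ be arbitrary. If $g(h_1,\dots,h_k)$ is bent, then $k=\Omega(n^{2/3})$.*

Thus the $\Omega(\sqrt n)$ bound of Klivans and Sherstov improves to $\Omega(n^{2/3})$, and no argument that uses only unateness can improve it by more than a further polylogarithmic factor. The functions in Theorem 1.1 are not explicit and need not be halfspaces. We therefore make no claim that Theorem 1.2 is tight for halfspaces.

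Theorem 1.1 comes from a covering result. An *oriented antichain* is a subset of $\{-1,1\}^n$ that becomes an antichain when some of the coordinates are negated.

**Theorem 1.3** *Each of the following quantities is at least $\frac14n^{2/3}$ and at most $O(n^{2/3}\log^7 n)$:*

(a) *the least number of oriented antichains that cover $\{-1,1\}^n$;*

(b) *the least number of unate functions that together slice every edge of $\{-1,1\}^n$.*

Combined with the slicing bounds above, part (b) separates unate functions from halfspaces by a polynomial factor. It also shows that a slicing lower bound with exponent larger than Klein's $2/3$ must use more about halfspaces than their unateness.

Our last result describes how the answer moves from $\sqrt n$ to $n^{2/3}$ as the permitted error shrinks.

**Theorem 1.4** *Let $10\le t\le n$.*

(a) *Every Boolean function of $n$ variables agrees, on all but an $e^{-t}$ fraction of the inputs, with the* XOR *of $O(\sqrt n\log^{10}n+(nt)^{1/3}\log^7 n)$ unate functions. The same holds with majority in place of* XOR.

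(b) *If a function of $k$ unate functions agrees with a bent function on all but an $e^{-t}$ fraction of the inputs, then $k=\Omega(\sqrt n+(nt)^{1/3})$.*

For comparison, the standard approximation by the middle layers of the hypercube uses $O(\sqrt{nt})$ monotone functions (Blais et al. 2015).

### 1.2 Our techniques

We take $k$ orientations from the rows of a Hadamard matrix. Every vertex then lies within $\lambda=O(n/\sqrt k)$ layers of the middle for at least half of the orientations. Keeping one random layer from each of these $k$ slabs covers a given vertex $\Omega(k/\lambda)$ times on average, which is large once $k\gg n^{2/3}$. The difficulty is to cover all $2^n$ vertices, far too many for a union bound.

Instead, we halve the thickness of the slabs repeatedly, while *every* vertex retains almost half of its slabs. The choice between the upper and lower half of a slab varies from place to place. It is made by a continuous version of the random monotone DNF of Talagrand (1996), whose correlations decay exponentially with distance. The vertices that fare badly form small clusters. We repair each cluster with fresh randomness, which leaves smaller clusters, and so on until none remain.

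Treating clusters of failures separately is an idea from Beck's (1991) algorithm for the local lemma. To bound their diameter we adapt the dyadic embedding argument from dependent percolation (Sznitman 2012; Ráth 2015).

The lower bounds are simpler. They use the randomly biased product distribution of Klein (2022), with orientations in place of normal vectors and the Margulis–Russo formula in place of anticoncentration. We then check that bent functions remain sensitive under such distributions.

### 1.3 Organization

Section 3 shows how to turn a multiple cover by thin sets into a cover by antichains. Section 4 derives the upper bounds, and Sect. 5 proves the lower bounds.

## 2 Preliminaries

Boolean functions take values in $\{-1,1\}$, so that XOR is multiplication. We write $d(x,y)$ for Hamming distance and $x\oplus e_j$ for $x$ with its $j$th coordinate negated. A function $h$ *slices* the edge $\{x,x\oplus e_j\}$ if $h(x)\ne h(x\oplus e_j)$.

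An *orientation* is a vector $\sigma\in\{-1,1\}^n$. Put $S_\sigma(x)=\{j:x_j=\sigma_j\}$, and write $x\preceq_\sigma y$ if $S_\sigma(x)\subseteq S_\sigma(y)$. A Boolean function is *unate with orientation $\sigma$* if it is nondecreasing in this order. Its negation is then unate with orientation $-\sigma$. A set $U\subseteq W$ is an *up-set of $W$* if $x\in U$, $y\in W$ and $x\preceq_\sigma y$ imply $y\in U$.

**Definition 2.1** (Thin set) *A set $W\subseteq\{-1,1\}^n$ is* $\lambda$-thin *for $\sigma$ if $d(x,y)<\lambda$ whenever $x,y\in W$ and $x\preceq_\sigma y$.*

Subsets of $\lambda$-thin sets are $\lambda$-thin, and the $1$-thin sets are exactly the antichains. The following standard observation connects antichains to computation.

**Proposition 2.2** *Suppose that $f^{-1}(1)$ is covered by $k\ge1$ oriented antichains. Then $f$ is the* XOR *of $2k$ unate functions and the majority of $2k+1$ unate functions.*

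*Proof* Partition $f^{-1}(1)$ into oriented antichains $A_1,\dots,A_k$. In the order belonging to $A_a$, let $h_a(x)=1$ iff $x$ is above or equal to a point of $A_a$. Let $h'_a(x)=1$ iff $x$ is strictly above a point of $A_a$. Both functions are unate, $h_a\ge h'_a$, and they differ exactly on $A_a$. Hence
$$f=-\prod_{a=1}^k h_ah'_a=-1+\sum_{a=1}^k(h_a-h'_a).$$
The claim follows because constants and negations of unate functions are unate. □

### 2.1 Fourier transform

For $F:\{-1,1\}^n\to\mathbb R$, let $\hat F(S)=\mathbf E[F(x)\prod_{j\in S}x_j]$ and $\|F\|_2^2=\mathbf E[F(x)^2]$, where $x$ is uniform. Parseval's identity gives $\|F\|_2^2=\sum_S\hat F(S)^2$ and
$$\sum_{S\ni j}\hat F(S)^2=\tfrac12\left(\|F\|_2^2-\mathbf E[F(x)F(x\oplus e_j)]\right).\tag{2.1}$$

### 2.2 Notation and standard estimates

The symbol $\log$ denotes the logarithm to base 2. A Hamming ball of radius $R$ has at most $(n+1)^R$ points. We use three standard moment bounds.

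- If $Z\in[0,1]$, then $\mathbf E[e^{s(\mathbf E[Z]-Z)}]\le e^{s^2/8}$ (Hoeffding's lemma).
- If $Z$ is Poisson with mean $\nu$, then $\mathbf E[e^{sZ}]\le\exp(\nu e^s)$.
- If $Z$ is a sum of at most $s$ independent uniform signs, then $\mathbf E[e^{Z^2/(4s)}]\le\sqrt2$.

## 3 From thin sets to antichains

This section proves the rounding theorem on which all of our upper bounds depend.

**Theorem 3.1** *There is a constant $c_0$ such that the following holds for all sufficiently large $n$ and all integers $1\le\lambda\le n$. Let $W_1,\dots,W_k$ be $\lambda$-thin for the orientations $\sigma_1,\dots,\sigma_k$, respectively. Suppose that every point of a set $X\subseteq\{-1,1\}^n$ lies in at least $c_0\lambda\log^{10}n$ of the $W_a$. Then there are sets $A_a\subseteq W_a$ that cover $X$, with each $A_a$ an antichain for $\sigma_a$.*

Throughout the section $n$ is sufficiently large, and
$$m=\lceil\log n\rceil,\qquad \epsilon=\frac1{24m(m+1)},\qquad L=\frac{2(m+1)(m+3)^2\ln(n+1)}{\epsilon^3}=O(\log^{10}n).$$
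Until the final proof of the section, we fix an even integer $\lambda\ge2$ and put
$$r=\lambda/\epsilon,\qquad \rho=2(m+1)r.$$
These parameters satisfy
$$\epsilon^2L\lambda=(m+3)^2\rho\ln(n+1).\tag{3.1}$$

Call a sequence of points $y_1,\dots,y_q$ *spread* if $d(y_i,y_j)\ge\rho|i-j|$ for all $i,j$. Every subsequence of a spread sequence is spread.

### 3.1 An almost monotone random function

We first construct a random function that cannot drop much along a short chain, yet takes nearly independent values on a spread sequence.

**Lemma 3.2** *For every orientation $\sigma$ there is a random function $u:\{-1,1\}^n\to(0,1)$ with the following properties.*

(a) *With probability 1, $u(y)\ge u(x)-\epsilon$ whenever $x\preceq_\sigma y$ and $d(x,y)\le\lambda$.*

(b) *Let $y_1,\dots,y_q$ be spread, let $I_1,\dots,I_q\subseteq(0,1)$ be intervals (possibly empty), and let $Z$ be the number of $i$ with $u(y_i)\in I_i$. Then*
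$$\mathbf E\left[\exp\Big(\epsilon\Big(\sum_i|I_i|-Z\Big)\Big)\right]\le e^{3\epsilon^2q}.$$

*Proof* Write $S(x)=S_\sigma(x)$ and $\gamma=e^{-\epsilon/\lambda}$. Let $\pi$ be the distribution of a random set $T\subseteq[n]$ that contains each element independently with probability $1-\gamma$. Put
$$p(x)=\Pr_{T\sim\pi}[T\subseteq S(x)]=\gamma^{n-|S(x)|}.$$
Take a Poisson process on the pairs $(T,s)$, with $T\subseteq[n]$ and $s>0$, whose intensity is $\pi$ times Lebesgue measure. We call its points *arrivals*, and $s$ the *time* of an arrival. Let $\tau(x)$ be the first time of an arrival with $T\subseteq S(x)$, and define
$$u(x)=e^{-p(x)\tau(x)}.$$
Since $\tau(x)$ is exponential with rate $p(x)$, the value $u(x)$ is uniform on $(0,1)$.

For $x,y$ as in (a), we have $\tau(y)\le\tau(x)$ and $p(y)\le e^\epsilon p(x)$. Thus $\ln(p(y)\tau(y))\le\ln(p(x)\tau(x))+\epsilon$. The map $z\mapsto\exp(-e^z)$ is decreasing and 1-Lipschitz, which proves (a).

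For (b), put $\kappa=\ln(1/\epsilon)$ and
$$R_i=\{(T,s):T\subseteq S(y_i),\ p(y_i)s\le\kappa\}.$$
This region has measure $\kappa$, so it has no arrival with probability $\epsilon$. For $i\ne j$, the measure of $R_i\cap R_j$ is
$$\frac{\kappa\,\gamma^{n-|S(y_i)\cap S(y_j)|}}{\max\{p(y_i),p(y_j)\}}
=\kappa\,\gamma^{\max\{|S(y_i)\setminus S(y_j)|,\,|S(y_j)\setminus S(y_i)|\}}
\le\kappa\,\gamma^{d(y_i,y_j)/2}\le\kappa\,e^{-(m+1)|i-j|}.\tag{3.2}$$
Split $R_i$ into its *private* part $R_i\setminus\bigcup_{j\ne i}R_j$ and the remaining *shared* part. By (3.2), the shared part has measure $O(\kappa e^{-m})$, which is at most $\epsilon$ for large $n$.

Let $Z_i=1$ if the private part of $R_i$ has an arrival and the first time $s$ of such an arrival satisfies $e^{-p(y_i)s}\in I_i$. Otherwise let $Z_i=0$. Let $V$ be the number of $i$ for which the shared part of $R_i$ has an arrival. The variables $Z_1,\dots,Z_q,V$ depend on disjoint regions and are therefore independent.

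If $R_i$ has an arrival but its shared part has none, then $Z_i$ is the indicator of $u(y_i)\in I_i$. Consequently,
$$Z\ge\sum_iZ_i-V,\qquad \mathbf E[Z_i]\ge|I_i|-2\epsilon.\tag{3.3}$$

It remains to bound $V$. For $i<j$, let $V_{ij}$ count the arrivals for which $R_i$ is the first and $R_j$ the last of the regions containing them. These are independent Poisson variables with means bounded by (3.2). Moreover, $V\le\sum_{i<j}(j-i+1)V_{ij}$. Hence for large $n$,
$$\ln\mathbf E[e^V]\le q\kappa\sum_{b\ge1}e^{-(m+1)b}e^{b+1}\le\epsilon q/2.$$
By Jensen's inequality, $\mathbf E[e^{\epsilon V}]\le e^{\epsilon^2q/2}$. Together with (3.3) and Hoeffding's lemma, this bounds the expectation in (b) by $\exp((2+\frac18+\frac12)\epsilon^2q)$. □

### 3.2 Spread sequences in long paths

A *path* is a nonempty sequence of points in which consecutive points are at distance at most $\rho$. Its *span* is the distance between its first and last points. For $j\ge0$, put
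$$D_j=2j\,2^j\rho.$$
In particular $D_0=0$, so every path has span at least $D_0$. The next lemma finds a spread sequence, from a small family, in any path of large span.

**Lemma 3.3** *For every $j\ge0$ and every point $x$, there is a family $\mathcal F_j(x)$ of at most $(n+1)^{(j+1)^22^j\rho}$ spread sequences of length $2^j$ with the following property. Every path that starts at $x$ and has span at least $D_j$ visits all the points of some member of $\mathcal F_j(x)$.*

*Proof* Let $\mathcal F_0(x)$ consist of the one-term sequence $x$. For $j\ge1$, let $\mathcal F_j(x)$ consist of the spread sequences obtained by concatenating a member of $\mathcal F_{j-1}(x)$ with a member of $\mathcal F_{j-1}(y)$, for some $y$ with $d(x,y)\le D_j+\rho$. The size bound follows by induction, because
$$2\cdot j^22^{j-1}\rho+D_j+\rho\le(j+1)^22^j\rho.$$

Now consider a path from $x$ of span at least $D_j$. Let $y$ be its first point at distance at least $D_j$ from $x$, so that $d(x,y)\le D_j+\rho$. Follow the path forward from $x$ until the distance from $x$ first reaches $D_{j-1}$. Also follow it backward from $y$ until the distance from $y$ first reaches $D_{j-1}$.

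By induction, these two paths visit members of $\mathcal F_{j-1}(x)$ and $\mathcal F_{j-1}(y)$. They stay within distance $D_{j-1}+\rho$ of $x$ and $y$, respectively. The distance between the two paths is therefore at least
$$D_j-2(D_{j-1}+\rho)=(2^{j+1}-2)\rho\ge2^j\rho.$$
It follows that the concatenation of the two members is spread. □

### 3.3 Halving the thickness

We now come to the main step.

**Lemma 3.4** *Let $W_1,\dots,W_k$ be $\lambda$-thin for $\sigma_1,\dots,\sigma_k$. Suppose that every point of $X$ lies in at least $\ell$ of them, where $\ell>L\lambda$ is an integer. Then there are sets $W'_a\subseteq W_a$, with $W'_a$ being $\lambda/2$-thin for $\sigma_a$, such that every point of $X$ lies in at least $(1-\frac1{2m})\frac\ell2$ of them.*

We prepare the proof by describing the choices available. After deleting points, we may assume that $W_a\subseteq X$ and that each point of $X$ lies in exactly $\ell$ of the $W_a$. Write $\preceq_a$ for $\preceq_{\sigma_a}$. For $y\in W_a$, define the height
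$$H_a(y)=\max\{d(x,y):x\in W_a,\ x\preceq_ay\}\in\{0,\dots,\lambda-1\}.$$
Distances add along chains, so
$$H_a(y)\ge H_a(x)+d(x,y)\qquad\text{for all }x\preceq_ay\text{ in }W_a.\tag{3.4}$$
Call $x\in W_a$ *low* for $a$ if $H_a(x)<\lambda/2$, and *high* otherwise.

A *state* is a choice of an up-set $U_a$ of $W_a$ for each $a$. In a given state, $a$ *keeps* the low points inside $U_a$ and the high points outside $U_a$. The *score* of $x\in X$ is the number of indices that keep $x$, divided by $\ell$.

In every state, the set kept by $a$ is $\lambda/2$-thin. Indeed, let $x\preceq_ay$ both be kept. If both are low or both are high, then $d(x,y)<\lambda/2$ by (3.4). Otherwise (3.4) forces $x$ to be low and $y$ to be high. Then $x\in U_a$ and $y\notin U_a$, which is impossible for an up-set.

It therefore suffices to find a state in which all scores are at least $\frac12-\frac1{4m}$. We reach one through local repairs.

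**Lemma 3.5** (Repair) *In the setting above, let $0\le j\le m$ and $\delta\ge0$. Let $K\subseteq X$ be nonempty with diameter less than $D_{j+1}$, and put $N=\{x\in X:d(x,K)\le r\}$. Suppose that in some state all points of $N\setminus K$ have score at least $\frac12-\delta$. Then there is a new state, agreeing with the old one outside $N$, such that the set*
$$B=\{x\in N:\text{the new score of }x\text{ is less than }\tfrac12-\delta-6\epsilon\}$$
*contains no path of span at least $D_j$.*

*Proof* Put $\alpha(x)=\max\{0,\frac12-d(x,K)/r\}$. Then $\alpha=\frac12$ on $K$, and $|\alpha(x)-\alpha(y)|\le\epsilon$ whenever $d(x,y)\le\lambda$. Draw independent functions $u_1,\dots,u_k$ from Lemma 3.2, for the orientations $\sigma_1,\dots,\sigma_k$. Define
$$\begin{aligned}
P_a&=\{y\in W_a:\ x\preceq_ay\text{ for some }x\in W_a\text{ with }u_a(x)>1-\alpha(x)\},\\
M_a&=\{y\in W_a:\ y\preceq_ax\text{ for some }x\in W_a\text{ with }u_a(x)<\alpha(x)\}.
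\end{aligned}$$
The new state is $U'_a=(U_a\cup P_a)\setminus M_a$. This is an up-set of $W_a$, because $U_a$, $P_a$ and $W_a\setminus M_a$ are. By thinness, $P_a$ and $M_a$ lie within distance $r/2+\lambda\le r$ of $K$. Thus nothing changes outside $N$.

Thinness and Lemma 3.2(a) also give
$$x\in P_a\ \Longrightarrow\ u_a(x)>1-\alpha(x)-2\epsilon,\qquad
x\in M_a\ \Longrightarrow\ u_a(x)<\alpha(x)+2\epsilon.$$
Since $\alpha\le\frac12$, each condition in the following table ensures that $a$ keeps $x$ in the new state.

| Status of $x\in W_a$ in the old state | Sufficient condition |
|---|---|
| low, kept | $u_a(x)>\alpha(x)+2\epsilon$ |
| high, kept | $u_a(x)<1-\alpha(x)-2\epsilon$ |
| low, not kept | $u_a(x)>1-\alpha(x)+2\epsilon$ |
| high, not kept | $u_a(x)<\alpha(x)$ |

Let $I_a(x)\subseteq(0,1)$ be the interval given by the relevant condition. Its length is at least $1-\alpha(x)-2\epsilon$ in the first two cases, and at least $\alpha(x)-2\epsilon$ in the last two. If $x\in N$ has old score $c$, then
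$$\frac1\ell\sum_{a:\,x\in W_a}|I_a(x)|\ge\frac12+(1-2\alpha(x))\Big(c-\frac12\Big)-2\epsilon\ge\frac12-\delta-2\epsilon.\tag{3.5}$$
The last step uses $\alpha(x)=\frac12$ if $x\in K$, and $c\ge\frac12-\delta$ otherwise.

Put $q=2^j$, and fix a spread sequence $y_1,\dots,y_q$ in $N$. There are exactly $q\ell$ pairs $(a,i)$ with $y_i\in W_a$. Let $Y$ be the sum of $|I_a(y_i)|$ over these pairs, minus the number of these pairs with $u_a(y_i)\in I_a(y_i)$.

For each $a$, apply Lemma 3.2(b) to the subsequence lying in $W_a$. By independence, $\mathbf E[e^{\epsilon Y}]\le e^{3\epsilon^2q\ell}$. If all the $y_i$ belong to $B$, then $Y\ge4\epsilon q\ell$ by (3.5). Markov's inequality now yields
$$\Pr[y_1,\dots,y_q\in B]\le e^{-\epsilon^2q\ell}.$$

If $B$ contains a path of span at least $D_j$, then by Lemma 3.3 it contains a member of $\mathcal F_j(x)$ for some $x\in N$. Since $|N|\le(n+1)^{D_{j+1}+r}$, the number of such sequences is at most
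$$(n+1)^{D_{j+1}+r+(j+1)^2q\rho}\le(n+1)^{(m+3)^2q\rho}=e^{\epsilon^2qL\lambda},$$
by (3.1). As $\ell>L\lambda$, with positive probability none of these sequences lies in $B$. □

*Proof of Lemma 3.4* We may assume that $X$ is nonempty. We carry out rounds $j=m,m-1,\dots,0$. Before round $j$ we have a state and a collection of nonempty subsets of $X$, called *clusters*, such that:

1. every point of $X$ outside the clusters has score at least $\frac12-6(m-j)\epsilon$;
2. every cluster has diameter less than $D_{j+1}$;
3. distinct clusters are at distance more than $2(j+1)r$.

Before round $m$, take any state and the single cluster $X$. This is valid because $D_{m+1}>n$.

In round $j$, apply Lemma 3.5 to each cluster in turn, with $\delta=6(m-j)\epsilon$. By condition 3 the neighborhoods $N$ are disjoint. Hence the hypothesis of the lemma holds each time, and no repair affects the scores in another neighborhood.

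Split each resulting set $B$ into connected components, where two points are adjacent if their distance is at most $\rho$. These components are the new clusters. Every point outside them has score at least $\frac12-6(m-j+1)\epsilon$. Each has diameter less than $D_j$, since $B$ contains no path of span at least $D_j$. Two components of the same set $B$ are at distance more than $\rho\ge2jr$. Two components from different old clusters are at distance more than $2(j+1)r-2r=2jr$. The three conditions thus hold for the next round.

In round $0$ every set $B$ is empty, because a single point is a path of span $D_0$. At the end, therefore, all scores are at least $\frac12-6(m+1)\epsilon=\frac12-\frac1{4m}$. Let $W'_a$ be the set kept by $a$. □

The rounding theorem follows by iteration.

*Proof of Theorem 3.1* Choose $c_0$ so that $c_0\log^{10}n>4L$, and round $\lambda$ up to a power of 2. Then $\lambda\le2^m$, and every point of $X$ is covered more than $2L\lambda$ times. Apply Lemma 3.4 until the thickness is 1. There are at most $m$ applications, and $(1-\frac1{2m})^m\ge\frac12$. The ratio of multiplicity to thickness thus stays above $L$, as the lemma requires. The final sets are antichains that cover $X$. □

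## 4 Upper bounds

To apply Theorem 3.1, we need thin sets that cover most vertices many times. Slabs around the middle layer suffice.

**Theorem 4.1** *Let $1\le t\le n$. Then all but at most an $e^{-t}$ fraction of $\{-1,1\}^n$ can be covered by*
$$O\big(\sqrt n\log^{10}n+(nt)^{1/3}\log^{20/3}n\big)$$
*oriented antichains. In particular, $O(n^{2/3}\log^7n)$ oriented antichains cover all of $\{-1,1\}^n$.*

*Proof* Let $k$ be the least power of 2 such that
$$k\ge32c_0\sqrt n\log^{10}n\qquad\text{and}\qquad k^{3/2}\ge32c_0\sqrt{nt}\log^{10}n.\tag{4.1}$$
We may assume that $n$ is large, so that $k\le n$. Partition $[n]$ into $k$ blocks of size at most $2n/k$, and fix a Hadamard matrix of order $k$. On the $b$th block, let $\sigma_a$ be constant and equal to the $(a,b)$ entry of the matrix. If $Y_b$ is the sum of the coordinates of $x$ in block $b$, then by orthogonality
$$\Sigma(x):=\sum_{a=1}^k\langle\sigma_a,x\rangle^2=k\sum_{b=1}^kY_b^2.$$
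For uniform $x$ the $Y_b$ are independent, whence $\mathbf E[e^{\Sigma(x)/(8n)}]\le2^{k/2}$. By Markov's inequality, the set
$$X=\{x:\Sigma(x)\le8n(k+t)\}$$
omits at most an $e^{-t}$ fraction of the hypercube.

Put $\Delta=4\sqrt{n(1+t/k)}$ and $W_a=\{x:|\langle\sigma_a,x\rangle|\le\Delta\}$. Every point of $X$ lies in at least $k/2$ of the $W_a$. If $x\preceq_{\sigma_a}y$, then $\langle\sigma_a,y-x\rangle=2d(x,y)$. Hence $W_a$ is $\lambda$-thin for
$$\lambda=\lfloor\Delta\rfloor+1\le8\big(\sqrt n+\sqrt{nt/k}\big).$$
For large $n$ we have $\lambda\le n$, and (4.1) gives $k/2\ge c_0\lambda\log^{10}n$. By Theorem 3.1, $X$ is covered by $k$ oriented antichains.

For the last assertion take $t=n$. Since $e^{-n}<2^{-n}$, no point is omitted. □

Our main result is now immediate.

**Theorem 1.1** (Restated from Sect. 1.1) *Every function $f:\{-1,1\}^n\to\{-1,1\}$ is the* XOR *of $O(n^{2/3}\log^7 n)$ unate functions. It is also the majority of $O(n^{2/3}\log^7 n)$ unate functions.*

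*Proof* Combine Theorem 4.1 with Proposition 2.2. □

The remaining upper bounds follow as well. The one in Theorem 1.3(a) is part of Theorem 4.1. For Theorem 1.3(b), apply Theorem 1.1 to parity. Parity slices every edge, so every edge is sliced by one of the unate functions. For Theorem 1.4(a), reset the given function to $-1$ on the points left uncovered by Theorem 4.1, and apply Proposition 2.2.

## 5 Lower bounds

For $\theta\in[-1,1]^n$, let $\mu_\theta$ be the product distribution on $\{-1,1\}^n$ with mean $\theta$. Put
$$\mathbf{Inf}^{\,\theta}_j(h)=\Pr_{x\sim\mu_\theta}[h(x)\ne h(x\oplus e_j)].$$
Klivans and Sherstov compare influences at $\theta=0$. We choose $\theta$ according to the orientations of the given functions.

### 5.1 A distribution with few sliced edges

The random bias in the following proof is adapted from Klein (2022).

**Lemma 5.1** *Let $h_1,\dots,h_k$ be unate, and let $0<\eta\le1$. Then there is $\theta\in[-\eta,\eta]^n$ such that, for $x\sim\mu_\theta$, the expected number of edges at $x$ sliced by at least one $h_a$ is at most*
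$$\frac n{12}+\frac{2k^{3/2}}\eta.$$

*Proof* Let $\sigma_a$ be the orientation of $h_a$. The mean of $h_a$ under $\mu_\theta$ is multilinear in $\theta$, and unateness gives the Margulis–Russo formula
$$\frac{\partial}{\partial\theta_j}\mathbf E_{\mu_\theta}[h_a]=\sigma_{a,j}\,\mathbf{Inf}^{\,\theta}_j(h_a).$$
Let $\xi_1,\dots,\xi_k$ be independent and uniform on $[-\frac1{2\sqrt k},\frac1{2\sqrt k}]$. Put $z_j=\sum_a\xi_a\sigma_{a,j}$ and $\theta_j=\eta\tanh z_j$. By the chain rule,
$$\frac{\partial}{\partial\xi_a}\mathbf E_{\mu_\theta}[h_a]=\eta\sum_j(1-\tanh^2z_j)\,\mathbf{Inf}^{\,\theta}_j(h_a).\tag{5.1}$$
The mean of $h_a$ stays in $[-1,1]$ while $\xi_a$ ranges over an interval of length $1/\sqrt k$. The expectation of (5.1) is therefore at most $2\sqrt k$.

Let $s_j$ be the probability, for $x\sim\mu_\theta$, that some $h_a$ slices $\{x,x\oplus e_j\}$. Since $s_j\le1$ and $s_j\le\sum_a\mathbf{Inf}^{\,\theta}_j(h_a)$, we have
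$$s_j\le\tanh^2z_j+(1-\tanh^2z_j)\sum_a\mathbf{Inf}^{\,\theta}_j(h_a).$$
Also $\mathbf E[\tanh^2z_j]\le\mathbf E[z_j^2]=1/12$. Summing over $j$ gives $\mathbf E[\sum_js_j]\le n/12+2k^{3/2}/\eta$, so some choice of $\xi_1,\dots,\xi_k$ achieves this bound. □

This is enough to finish the covering and slicing bounds.

*Proof of Theorem 1.3* The upper bounds were proved in Sect. 4. If $k$ unate functions slice every edge, then Lemma 5.1 with $\eta=1$ gives $n\le n/12+2k^{3/2}$. Hence $k\ge(11n/24)^{2/3}\ge\frac12n^{2/3}$.

If $k$ oriented antichains cover the hypercube, then by Proposition 2.2 parity is the XOR of $2k$ unate functions. These slice every edge, so $k\ge\frac14n^{2/3}$. □

### 5.2 Computing a bent function with unate functions

It remains to show that bent functions, and functions close to them, have large total influence under the distributions of Lemma 5.1.

**Lemma 5.2** *Let $n$ be sufficiently large and $10\le t\le n$. Let $f$ be a Boolean function that differs from a bent function $f_0$ on at most an $e^{-t}$ fraction of the inputs. If $|\theta_j|\le\frac1{10}\sqrt{t/n}$ for all $j$, then*
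$$\sum_j\mathbf{Inf}^{\,\theta}_j(f)\ge n/5.$$

*Proof* Let $w(x)=\prod_j\sqrt{1+\theta_jx_j}$. Under the uniform distribution, $\mathbf E[w^2]=1$ and $\mathbf E[w^4]=\prod_j(1+\theta_j^2)\le e^{t/100}$. The $j$th factor of $w$ has the form $a+bx_j$ with $|a|+|b|=\sqrt{1+|\theta_j|}$. Thus $\sum_S|\hat w(S)|\le e^{n/20}$.

Since $f_0$ is bent, it follows that $\widehat{f_0w}(S)^2\le2^{-n}e^{n/10}$ for every $S$. By Hoeffding's inequality, at most $2^ne^{-n/8}$ sets have size at most $n/4$. Therefore
$$\sum_{|S|\le n/4}\widehat{f_0w}(S)^2\le e^{-n/40}.$$

Put $F=fw$, so that $\|F\|_2=1$. By the Cauchy–Schwarz inequality,
$$\|F-f_0w\|_2^2\le4e^{-t/2}e^{t/200}<0.03.$$
For large $n$ the triangle inequality gives $\sum_{|S|\le n/4}\hat F(S)^2\le0.04$, and hence
$$\sum_S|S|\hat F(S)^2\ge0.24n.\tag{5.2}$$

On the other hand, $w(x)w(x\oplus e_j)=\sqrt{1-\theta_j^2}\,\prod_{i\ne j}(1+\theta_ix_i)$. By (2.1),
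$$\sum_{S\ni j}\hat F(S)^2=\frac12\Big(1-\sqrt{1-\theta_j^2}\,\big(1-2\,\mathbf{Inf}^{\,\theta}_j(f)\big)\Big)\le\frac{\theta_j^2}2+\mathbf{Inf}^{\,\theta}_j(f).$$
Summing over $j$ and comparing with (5.2), we obtain $\sum_j\mathbf{Inf}^{\,\theta}_j(f)\ge0.24n-0.005n\ge n/5$. □

*Proof of Theorem 1.4* Part (a) was proved in Sect. 4. For (b), let $f=g(h_1,\dots,h_k)$ be the approximating function, and assume that $n$ is large. Every edge sliced by $f$ is sliced by some $h_a$. Lemmas 5.1 and 5.2, with $\eta=\frac1{10}\sqrt{t/n}$, give
$$\frac n5\le\frac n{12}+20k^{3/2}\sqrt{n/t}.$$
Thus $k=\Omega((nt)^{1/3})$.

For the other term we use the argument of Klivans and Sherstov. A unate function $h$ satisfies $\sum_j\mathbf{Inf}^{\,0}_j(h)=\sum_j|\hat h(\{j\})|\le\sqrt n$. Lemma 5.2 with $\theta=0$ then gives $k\ge\sqrt n/5$. □

**Theorem 1.2** (Restated from Sect. 1.1) *Let $h_1,\dots,h_k$ be unate functions of $n$ variables, and let $g$ be arbitrary. If $g(h_1,\dots,h_k)$ is bent, then $k=\Omega(n^{2/3})$.*

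*Proof* Take $t=n$ in Theorem 1.4(b). □
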